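# The Computational Limits of Training Set Debugging for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression data set has $n$ points with standard Gaussian covariates in $\mathbb R^p$. A fraction $\alpha$ of the labels is clean, and the others are shifted by amounts independent of the covariates. Exhaustive search finds every buggy label once $\alpha n\ge 2p$, while the known efficient methods, such as $\ell_1$-minimization, require $\alpha^2n\gtrsim p$. Assuming the worst-case hardness of lattice problems, we prove that the second threshold is optimal among all polynomial-time algorithms, up to a factor $n^{o(1)}$. Below it, an efficient debugger cannot name even one clean point unless its preselected pool of trusted labels is almost large enough to replace the data set. We also prove lower bounds for debuggers that verify labels adaptively. One of them shows, under the same assumption, that Gaussian compressed sensing of $t$-sparse vectors with inverse-polynomial noise cannot be solved efficiently from $O(t)$ measurements.

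**Keywords:** Robust Statistics · Outlier Detection · Information-Computation Gaps · Learning with Errors

## 1 Introduction

Suppose a laboratory owns a large table of measurements, many of which were damaged in storage. It can repeat a few measurements carefully, at high cost, and it wants to know which entries of the table are wrong. This is training set debugging [25]. For linear regression, Zhang, Zhu and Loh [24] proposed an $\ell_1$-based debugger that combines the suspect data with a trusted pool, gave sufficient conditions for it to find all bugs, and studied how to choose the pool. A basic question remains: *how many trusted labels does an efficient debugger need, and can any efficient method do much better than $\ell_1$-minimization?*

With Gaussian covariates and bugs independent of them, convex methods tolerate a fraction of bugs close to one [17, 20, 23]. If a fraction $\alpha$ of the $n$ labels is clean, they succeed once $n\gtrsim p/\alpha^2$ [10, 12]. Exhaustive search needs only $n\gtrsim p/\alpha$. The closest earlier work on this gap is by Diakonikolas, Gao, Kane, Lafferty and Pensia [7]. They used discrete Gaussian bugs to prove a lower bound of $\widetilde\Omega(\sqrt p/\alpha^2)$ for statistical query algorithms. Their bound covers a restricted class of algorithms and is a factor $\sqrt p$ below the upper bound. Statistical query bounds are also known for bugs that depend on the covariates [8, 9] and for heteroskedastic noise [5].

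Our *first contribution* is a lower bound of $p/\alpha^2$, up to a factor $n^{o(1)}$, for all polynomial-time algorithms and any inverse-polynomial level of dense noise. It rests on the continuous learning with errors problem of Bruna, Regev, Song and Tang [3], and hence on worst-case lattice problems. The bound also determines the value of a preselected trusted pool. An untrusted label replaces about $\alpha$ trusted labels under exhaustive search, but only about $\alpha^2$ in polynomial time. We keep the bug distribution of [7]. The new ingredient is a reduction that lifts a hard low-dimensional instance to high dimension while correcting the one statistic that would expose it.

Our *second contribution* concerns debuggers that choose which labels to verify after seeing the data and all earlier answers, a direction proposed in [24]. We show that they still need polynomially many trusted labels on instances where exhaustive search needs none.

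Our *third contribution* treats a small number $t$ of bugs, where debugging becomes compressed sensing [4]. There $O(t)$ Gaussian measurements determine the answer, while the Lasso uses about $2t\log n$ [22]. Evidence for a gap has come from the overlap gap property [11] and from low-degree polynomials [2]. Gupte, Vafa and Vaikuntanathan [15] obtained lattice hardness for isotropic designs in a regime where the signal is not identifiable. We obtain it in the identifiable regime, for up to order $t\log(n/t)/\log t$ measurements. The second and third contributions adapt the lossy-matrix argument of Goldwasser, Kalai, Peikert and Vaikuntanathan [13] and of Micciancio and Peikert [16] to real Gaussian matrices.

Section 2 sets up the model, the baseline algorithms and the hardness assumptions. Section 3 presents the main theorem and its reduction. Section 4 treats adaptive pools and compressed sensing, and Section 5 concludes. All proofs are in the appendices.

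**Notation:** We write $\mathrm{col}(A)$ for the column space of $A$, $A^+$ for its pseudoinverse, and $s_{\min}(A)$ for its smallest singular value. The projections onto $\mathrm{col}(A)$ and its complement are $P_A$ and $P_A^\perp$, and we use the same notation for subspaces. The density of $N(0,\tau^2)$ is $\varphi_\tau$. The discrete Gaussian $D_{b+\mathbb Z,\tau}$ gives each $z\in b+\mathbb Z$ a mass proportional to $\varphi_\tau(z)$. A *Gaussian matrix* has i.i.d. $N(0,1)$ entries. Logarithms are natural, TV is total variation distance, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$.

## 2 PROBLEM FORMULATION

The first pool consists of a Gaussian matrix $X\in\mathbb R^{n\times p}$, with rows $x_i^\top$, and labels
$$y=X\beta^*+\gamma^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).\tag{1}$$
The regression vector $\beta^*$ and the bug vector $\gamma^*$ are arbitrary, except that $(\beta^*,\gamma^*)$, $X$ and $\epsilon$ are independent. The points in $T=\operatorname{supp}(\gamma^*)$ are buggy, and the others are clean. Our lower bounds also apply to bug generators that see $X$, since such generators are more powerful.

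The second pool consists of $m$ points $\widetilde X$ with trusted labels $\tilde y=\widetilde X\beta^*+\tilde\epsilon$, where $\tilde\epsilon\sim N(0,\tilde\sigma^2I_m)$. The pool is *preselected* if $\widetilde X$ is chosen without looking at the data. Verifying a random subset of the training points is a special case, with the unverified points forming the first pool. The pool is *adaptive* if the debugger verifies distinct rows of $X$ one at a time, using everything it has seen.

**Goal:** The debugger achieves *exact support recovery* if it outputs $T$. It knows the numerical parameters of the problem. We call it *efficient* if it runs in randomized time polynomial in $n$.

As is customary, we describe algorithms over the reals, and we take all parameters to be efficiently computable from $n$. Our reductions use only linear algebra and sampling from explicit distributions. We work with bugs far above the noise level, so that noise is not the source of the difficulty.

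**Assumption 1 (Gamma-Min).** Every $i\in T$ satisfies $|\gamma_i^*|\ge n^4\sigma$.

**Baseline Algorithms:** The next two propositions are two-pool versions of known facts [7, 10, 12], proved in Appendix A. In both, Assumption 1 holds and the pool is preselected, with rank $m\ge0$ and $\tilde\sigma=0$. We put $d=p-m\ge1$.

**Proposition 1 (Exhaustive search).** *Suppose there are at most $t$ bugs, where $t\geq 1$ and $n-t\ge d+\min\{d,t\}$. Then an exponential-time debugger achieves exact support recovery w.h.p.*

**Proposition 2 ($\ell_1$-minimization).** *Suppose at least $\alpha n$ points are clean and $\alpha^2n\ge C(d+\log n)$, for a large absolute constant $C$. Let $(\hat\beta,\hat\gamma)$ solve the program of [24],*
$$\min_{\beta,\gamma}\|\gamma\|_1\quad\text{subject to}\quad y=X\beta+\gamma,\quad \tilde y=\widetilde X\beta .$$
*Then $T=\{i:|\hat\gamma_i|>n^4\sigma/2\}$ w.h.p.*

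**Hardness Assumptions:** We use the following testing problem from [3].

**Definition 1.** In $\mathrm{CLWE}(\ell,\sigma)$, a secret $v$ is uniform on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$. A test receives a Gaussian matrix $A\in\mathbb R^{n\times\ell}$ and a vector $b\in[0,1)^n$. In the *planted* case, $b=Av+e \bmod 1$ with $e\sim N(0,\sigma^2I_n)$. In the *null* case, $b$ is uniform and independent of $(A,v)$.

A dimension $\ell=\ell(n)\le n$ is **hard** if, for every constant $K$, every efficient test distinguishes the two cases of $\mathrm{CLWE}(\ell,n^{-K})$ with advantage $n^{-\omega(1)}$.

**Assumption 2 (Polynomial Hardness).** For every $\delta\in(0,1)$, the dimension $\lceil n^\delta\rceil$ is hard.

**Assumption 3 (Subexponential Hardness).** For some constant $C_0$, the dimension $\lceil\log^{C_0}n\rceil$ is hard.

When $1/\sigma$ is polynomial in $\ell$, there is a polynomial-time quantum reduction to CLWE from approximating the lattice problems GapSVP and SIVP within $\widetilde O(\ell/\sigma)$ on arbitrary $\ell$-dimensional lattices [3]. Assumption 2 therefore follows from the standard conjecture that these problems are hard for quantum algorithms at every polynomial factor. A classical reduction from learning with errors [18] to CLWE is given in [14]. Assumption 3 is the counterpart of the usual subexponential assumption for learning with errors. We use it only to sharpen logarithmic factors.

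## 3 SUPPORT RECOVERY

Fix any constant $K\ge4$. Our hard instance is model (1) with
$$\sigma=n^{-K},\qquad \beta^*\sim N(0,n^4I_p),\qquad \gamma_i^*\overset{\text{i.i.d.}}{\sim}D_{\mathbb Z,\tau},\qquad \tau=\frac1{4\alpha}.\tag{2}$$
The bugs are nonzero integers, so Assumption 1 holds. For small $\alpha$, each point is clean with probability at least $1.5\alpha$. Hence at least $\alpha n$ points are clean w.h.p. whenever $\alpha n\to\infty$.

### 3.1 The Main Theorem

**Theorem 3 (Computational threshold).** *Let $\ell$ be hard, let $\alpha n\ge2p$, and suppose that $d=p-m$ satisfies*
$$(1+\alpha^2n)\,\ell\log n=o(d).\tag{3}$$
*Consider any efficient debugger on instance (2), with a preselected pool of size $m$ and any $\tilde\sigma\ge0$.*

*(a) If it outputs an index $\hat\imath\in[n]$, then $\mathbb P(\gamma^*_{\hat\imath}=0)=o(1)$.*

*(b) If it outputs an estimate $\hat\beta$, then for every fixed $\varepsilon>0$, w.h.p.*
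$$\|X(\hat\beta-\beta^*)\|_2\ge(1-\varepsilon)\,\tau\sqrt d .$$

Part (a) rules out much more than exact recovery: the debugger cannot point to a single correct label. Part (b) has the sharp constant, because least squares constrained by exact trusted labels has error $(1+o(1))\tau\sqrt d$. On this instance, no efficient robust estimator improves on least squares.

Combining the theorem with Propositions 1 and 2 gives the size of the pool.

**Corollary 4 (Number of trusted labels).** *Let $\alpha n\ge2p$ and $\tilde\sigma=0$. Consider exact support recovery with a preselected pool, over all instances that satisfy Assumption 1 and have at least $\alpha n$ clean points.*

1. *Exhaustive search succeeds with $m=0$.*
2. *$\ell_1$-minimization succeeds if $m\ge p-c\,\alpha^2n+\log n$, for an absolute constant $c>0$.*
3. *Under Assumption 2, for every $\delta>0$, all efficient debuggers fail if $m\le p-n^\delta(1+\alpha^2n)$. Under Assumption 3, the factor $n^\delta$ can be replaced by $\log^{C_0+2}n$.*

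**Example 5 (One pool).** Let $m=0$ and let $n$ be polynomial in $p$. Exhaustive search succeeds with $2p$ clean points. An efficient debugger needs $\sqrt{np}$ of them, up to a factor $n^{o(1)}$. For instance, take $n=p^2$ with $p^{1.4}$ clean points. The data determine every bug, yet an efficient debugger needs $p-p^{0.8+o(1)}$ preselected trusted labels. With $p$ such labels it could compute $\beta^*$ without the first pool.

**Remark 6 (Noiseless labels).** Theorem 3 also covers noiseless labels that are reported to precision $n^{-J}$, for any constant $J\geq 0$. Indeed, with $K=J+4$, the noise changes some rounded label with probability $O(n^{1+J}\sigma)=o(1)$. We make no claim about unlimited precision, where lattice basis reduction solves noiseless CLWE [19].

### 3.2 The Lifting Reduction

A planted CLWE instance is almost a debugging instance. If we choose any $w\equiv b \pmod 1$, then $w=Av+\zeta$, where $\zeta$ is an integer vector plus small noise. The obstacle is that $\zeta$ is correlated with $A$, and we cannot remove the correlation without knowing $v$.

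We hide it by enlarging $\mathrm{col}(A)$ to a $d$-dimensional space. By rotational symmetry, the correlation survives in a single number, the angle between $\zeta$ and this space. Write $\theta^2=n\|v\|_2^2/\tau^2$. Padding with independent columns inflates a $\chi^2_d$ statistic by $\theta^2$, which is invisible only when $\theta^2\ll\sqrt d$. This is the scale of the bound in [7].

However, the mean of the inflation is known, so we can subtract it by tilting one of the added directions. Only its fluctuation, of order $\theta$, then has to be hidden. This works for all $\theta^2\ll d$.

---

**Algorithm 1** Dimension lifting

**Input:** $A\in\mathbb R^{n\times k}$, $b\in[0,1)^n$, and parameters $d,\tau,R$.

**Output:** $X\in\mathbb R^{n\times d}$ and $y,w\in\mathbb R^n$.

1. Set $\tau_0^2=\tau^2-R^2$ and $c_0=\log\frac{\tau^2}{\tau_0^2}+\log\frac{n-1}{n-k}$.
2. Draw $w_i\sim D_{b_i+\mathbb Z,\tau_0}$ independently, and set $\nu=P_A^\perp w/\|P_A^\perp w\|_2$.
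3. Draw uniformly random orthonormal vectors $q_1,\dots,q_{d-k}$ orthogonal to $\mathrm{col}(A)$ and $\nu$.
4. Draw $B\sim\mathrm{Beta}(\frac{n-d}2,\frac d2)$, and choose $\psi\in[0,\frac\pi2)$ with $\cos^2\psi=\min\{1,e^{c_0}B\}$.
5. Let $V=\mathrm{col}(A)\oplus\mathrm{span}\{\nu\sin\psi+q_1\cos\psi,\ q_2,\dots,q_{d-k}\}$.
6. Let $X=Q(G^\top G)^{1/2}$, where $Q$ is a uniformly random orthonormal basis of $V$ and $G$ is a fresh $n\times d$ Gaussian matrix.
7. Draw $\beta_0\sim N(0,n^4I_d)$ and set $y=w+X\beta_0$.

---

The coset sampling in step 2 is a standard device in lattice reductions; see, for example, [14].

**Proposition 7 (Lifting).** *Suppose that $2d\le n$, $1\le k=o(d)$, $\sigma\le n^{-2}$, $2\log n\le\tau^2\le n^2$, and $0<nR^2=o(\tau^2d)$. Fix $v\in\mathbb R^k$ with $\|v\|_2=R$, let $A$ be Gaussian, and put $\zeta=w-Av$.*

*Then $y=X\beta^*+\zeta$ for some $\beta^*$. Moreover, $(X,\beta^*,\zeta)$ is within TV distance $o(1)$ of an independent triple in which $X$ is Gaussian, $\beta^*\sim N(0,n^4I_d)$, and the entries of $\zeta$ are i.i.d. with the following law:*

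*(a) $D_{\mathbb Z,\tau}*N(0,\sigma^2)$, if $b=Av+e\bmod1$ with $e\sim N(0,\sigma^2I_n)$;*

*(b) $N(0,\tau^2)$, if $b$ is uniform and independent of $A$.*

The reduction retains $w$, a close approximation to $\zeta$, and uses it to grade the debugger. In case (b), no debugger can do well, even with unlimited time. Doing well in case (a) would therefore distinguish the two cases of CLWE. Appendix B contains both proofs.

## 4 ADAPTIVE SECOND POOLS

We now let the debugger choose the points to verify. This includes the design strategy of [24], leverage-based rules, and rules that react to residuals. Throughout this section, $\tilde\sigma=\sigma=n^{-K}$ and $\beta^*\sim N(0,n^4I_p)$.

### 4.1 Many Bugs

**Theorem 8 (Adaptive verification).** *Let $\ell$ be hard, let $\alpha n\ge2p$, and suppose that*
$$(m+\ell)(1+\alpha^2n)\log^2n=o(p).$$
*On instance (2), every efficient debugger with an adaptive pool of size $m$ achieves exact support recovery with probability $o(1)$.*

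Suppose that Assumption 2 holds and $n$ is polynomial in $p$. If $\alpha^2n\le p^{1-\delta}$, then $p^{\delta-o(1)}$ adaptive labels are necessary. If $\alpha^2n=O(1)$, the bound is within a factor of order $\log^2 n$ of $p$.

### 4.2 Few Bugs

Let the rows of $H\in\mathbb R^{r\times n}$ span the orthogonal complement of $\mathrm{col}(X)$, where $r=n-p$. Then $Hy=H(\gamma^*+\epsilon)$, so debugging is sparse recovery from $r$ measurements.

**Theorem 9 (Gaussian compressed sensing).** *Let $\ell$ be hard, let $\ell\log n=o(t)$, and suppose that*
$$m+t\le\frac n3\,\bigl(5\sqrt t\,\log n\bigr)^{-r/t}.\tag{4}$$
*Let $\gamma^*$ be the indicator of a uniformly random set $T\subseteq[n]$ of size $t$. An efficient algorithm finds $T$ with probability $o(1)$ in each of the following settings.*

*(a) It receives a Gaussian matrix $H\in\mathbb R^{r\times n}$ and $H\gamma^*+\sigma\xi$, where $\xi\sim N(0,I_r)$. It may also read $m$ entries of $\gamma^*$ adaptively.*

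*(b) It receives data from model (1) with $p=n-r$, and uses an adaptive pool of size $m$.*

**Example 10.** Under Assumption 2, take $t=\lceil n^\kappa\rceil$ with $0<\kappa<1$, and $m=0$. Then recovery is intractable for
$$r\le(2-o(1))\,\frac{t\log(n/t)}{\log t}.$$
Since $\kappa$ can be arbitrarily small, there is no constant $C$ for which an efficient algorithm always succeeds from $Ct$ Gaussian measurements.

Under Assumption 3, we may take $t$ polylogarithmic in $n$. The lower bound then has order $t\log n/\log\log n$, within a factor $O(\log\log n)$ of the Lasso.

Finally, take $r=2t$ and $\kappa<1/2$. By Proposition 1, no trusted labels are needed. By (4), an efficient debugger must verify at least $n^{1-\kappa-o(1)}$ points.

## 5 CONCLUSION

Under a standard worst-case assumption, the threshold $\alpha^2n\asymp p-m$ attained by $\ell_1$-minimization is the threshold for efficient debugging with Gaussian designs and preselected pools, up to a factor $n^{o(1)}$. In the gap below it, the data already determine the bugs, and trusted labels are needed only to make them computable.

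Three questions remain open. First, our bound for adaptive pools has order $p/(1+\alpha^2n)$ up to logarithms, and we do not know whether order $p$ is necessary throughout the hard regime. Second, Theorem 9 falls short of the Lasso by a factor of order $\log t$. Third, our reductions say nothing when both the clean and the buggy fractions are constant, where the question concerns constant factors.

## A Appendix for Section 2

We use two standard facts throughout the appendices [21]. The singular values of an $N\times d$ Gaussian matrix with $N\ge2d\to\infty$ lie in $[\sqrt N/4,2\sqrt N]$ w.h.p. Also, $\|\epsilon\|_2\le2\sigma\sqrt n$ w.h.p.

Exact trusted labels confine $\beta^*$ to a known $d$-dimensional affine space. Restricting $X$ to the null space of $\widetilde X$ gives an $n\times d$ Gaussian matrix. In the next two proofs we may therefore take $m=0$ and $p=d$. Put $\zeta=\gamma^*+\epsilon$, which is independent of $X$.

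**Proof of Proposition 1.** Let $s=2d$ if $d\le t$, and $s=n-t$ otherwise. Put $j=s-d\ge1$. There are at most $n^{2j}$ sets $S\subseteq[n]$ of size $s$. Accept $S$ if $\|P_{X_S}^\perp y_S\|_2\le2\sigma\sqrt n$, and declare the union of the accepted sets clean.

We have $P_{X_S}^\perp y_S=P_{X_S}^\perp\zeta_S$, so w.h.p. all sets of clean points are accepted. They cover $T^c$, because $|T^c|\ge s$.

For a fixed $S$, the ratio $\|P_{X_S}^\perp\zeta_S\|_2^2/\|\zeta_S\|_2^2$ is the squared length of a random $j$-dimensional projection of a unit vector in $\mathbb R^s$. For $a<1$, it is at most $aj/s$ with probability at most $(ea)^{j/2}$ [6]. By a union bound, all these ratios exceed $n^{-6}$, except with probability $n^{2j}(en^{-5})^{j/2}=o(1)$. A set containing a bug then has residual at least $n^{-3}(n^4-2\sqrt n)\sigma>2\sigma\sqrt n$, and is rejected. ∎

**Proof of Proposition 2.** W.h.p., at least $\alpha n/2$ indices satisfy $|\zeta_i|\le2\sigma$. Condition on such a $\zeta$. The error $\hat\beta-\beta^*$ minimizes the convex function
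$$F(u)=\sum_{i=1}^n\bigl(|\zeta_i-x_i^\top u|-|\zeta_i|\bigr).$$

Consider the sphere $\|u\|_2=8\sigma$. Every summand has nonnegative mean, by Jensen's inequality. A summand with $|\zeta_i|\le2\sigma$ has mean at least $\mathbb E|x_i^\top u|-2\sigma\ge4\sigma$. Thus $\mathbb EF(u)\ge2\sigma\alpha n$.

By symmetrization and contraction, the supremum of $\mathbb EF-F$ over the sphere has mean $O(\sigma\sqrt{nd})$. It is also $8\sigma\sqrt n$-Lipschitz in $X$, so it is $O(\sigma\sqrt{n(d+\log n)})$ w.h.p. For large $C$, it follows that $F>0=F(0)$ on the whole sphere, and convexity gives $\|\hat\beta-\beta^*\|_2<8\sigma$. Hence $\|\hat\gamma-\gamma^*\|_\infty=O(\sigma\sqrt n)$, and thresholding recovers $T$. ∎

## B Appendix for Section 3

Poisson summation gives, uniformly in $b$ and for $\tau^2\ge\log n$,
$$\sum_{j\in\mathbb Z}\varphi_\tau(b+j)=1+2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2}\cos(2\pi jb)=1+O(n^{-19}).\tag{5}$$
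It also shows that $D_{\mathbb Z,\tau}$ has second moment $\tau^2(1+O(n^{-18}))$ and fourth moment $O(\tau^4)$.

### B.1 Proof of Proposition 7

The hypotheses give $R=o(\tau)$, so $\tau_0^2\ge\tau^2/2\ge\log n$ for large $n$. We treat cases (a) and (b) together. By the *target law* we mean the law of $\zeta_i$ stated in the relevant case.

**Lemma 1.** *The pair $(A,\zeta)$ is within TV distance $o(1)$ of the following pair. The entries of $\zeta$ are i.i.d. from the target law, and*
$$A=-\frac{\zeta v^\top}{\tau^2}+G'\Bigl(I_k-\frac{vv^\top}{\tau^2}\Bigr)^{1/2},\tag{6}$$
*where $G'$ is a Gaussian matrix independent of $\zeta$.*

*Proof.* Let $f(z)=\sum_{j\in\mathbb Z}\varphi_\sigma(z-j)$ in case (a), and $f\equiv1$ in case (b). Given a row $a$ of $A$, the corresponding entry of $b$ has density $f(b-a^\top v)$ on $[0,1)$. By (5) and the periodicity of $f$, the pair $(a,\zeta_i)$ therefore has density
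$$(1+O(n^{-19}))\;\phi(a)\,\varphi_{\tau_0}(z+a^\top v)\,f(z)$$
at $(a,z)$, where $\phi$ is the standard Gaussian density on $\mathbb R^k$.

The product $\phi(a)\varphi_{\tau_0}(z+a^\top v)$ is a centered Gaussian density. Under it, $z$ has variance $\tau_0^2+R^2=\tau^2$ and covariance $-v$ with $a$. It therefore factors as $\varphi_\tau(z)$ times the density of $N(-zv/\tau^2,\,I_k-vv^\top/\tau^2)$ at $a$. Since $f$ depends only on $z$, we obtain the conditional law (6) and a marginal proportional to $\varphi_\tau f$.

In case (b), this marginal is the target law. In case (a), the target density is proportional to $\sum_j\varphi_\tau(j)\varphi_\sigma(z-j)$. Both unnormalized densities have mass $1+O(n^{-19})$. Their $L^1$ distance is at most
$$\int\varphi_\sigma(u)\sum_j|\varphi_\tau(j+u)-\varphi_\tau(j)|\,du=O(\sigma),$$
because $\sup_b\sum_j|\varphi_\tau'(b+j)|=O(1)$. Summing over the $n$ independent rows gives a total error of $O(n\sigma+n^{-18})=o(1)$. ∎

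From now on, $(A,\zeta)$ has the law in Lemma 1 and $w=\zeta+Av$. For a subspace $U$, define
$$L(U)=\log\frac{\|\zeta\|_2^2}{\|P_U^\perp\zeta\|_2^2}.$$

**Lemma 2.** *We have $c_0=o(d/n)$ and $L(\mathrm{col}(A))=c_0+o_P(\sqrt d/n)$.*

*Proof.* The first claim holds because $c_0=O(R^2/\tau^2+k/n)$.

For the second, rotate $\mathbb R^k$ so that $v$ lies along the first axis. By (6), the first column of $A$ is
$$a^{(1)}=-\frac R{\tau^2}\zeta+\frac{\tau_0}\tau g,\qquad g\sim N(0,I_n),$$
and the other columns are independent standard Gaussian vectors. Write $L(\mathrm{col}(A))=L_1+L_2$, where $L_1=L(\mathrm{span}\{a^{(1)}\})$.

Let $\rho$ be the ratio of the lengths of the components of $a^{(1)}$ parallel and perpendicular to $\zeta$. Then $L_1=\log(1+\rho^2)$ and
$$\rho=\frac{\bigl|g_0-(R/\tau_0)\,\|\zeta\|_2/\tau\bigr|}{\chi_{n-1}},$$
where $g_0\sim N(0,1)$ and $\chi_{n-1}$ is a chi variable. The moment bounds after (5) give $\|\zeta\|_2/\tau=\sqrt n+O_P(1)$, and also $\chi_{n-1}=\sqrt n+O_P(1)$. Hence $\rho=R/\tau_0+O_P(n^{-1/2})$, and
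$$L_1=\log\frac{\tau^2}{\tau_0^2}+O_P\Bigl(\frac R{\tau\sqrt n}+\frac1n\Bigr).$$
The error is $o_P(\sqrt d/n)$, because $nR^2=o(\tau^2d)$ and $d\to\infty$.

After projection onto the complement of $a^{(1)}$, the other columns span a uniformly random $(k-1)$-dimensional subspace of that complement. So $e^{-L_2}\sim\mathrm{Beta}(\frac{n-k}2,\frac{k-1}2)$, with $L_2=0$ if $k=1$. This variable has mean $\frac{n-k}{n-1}$ and variance $O(k/n^2)$. Thus $L_2=\log\frac{n-1}{n-k}+O_P(\sqrt k/n)$, and the error is again $o_P(\sqrt d/n)$. ∎

**Lemma 3.** *The pair $(V,\zeta)$ is within TV distance $o(1)$ of a pair in which $V$ is a uniformly random $d$-dimensional subspace independent of $\zeta$.*

*Proof.* Condition on $\zeta$, and let $\mathcal O$ be the group of orthogonal maps of $\mathbb R^n$ that fix it. By (6), the law of $(A,w)$ is invariant under $\mathcal O$. Steps 3–5 of Algorithm 1 and the definition of $\nu$ commute with orthogonal maps, so the law of $V$ is invariant as well. The uniform law has the same invariance.

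Every $d$-dimensional subspace $U$ has an orthonormal basis of the form
$$\frac{\zeta}{\|\zeta\|_2}\sin\omega+u_1\cos\omega,\quad u_2,\ \dots,\ u_d,$$
where $u_1,\dots,u_d$ are orthonormal in $\zeta^\perp$, $\omega\in[0,\pi/2]$, and $\cos^2\omega=e^{-L(U)}$. Hence $\mathcal O$ acts transitively on each level set of $L$. It follows that the TV distance between two invariant laws equals the TV distance between the laws they induce on $L$.

Put $L^*=-\log B$. Under the uniform law, $L$ is distributed as $L^*$. For our subspace, $P_A^\perp\zeta=P_A^\perp w$ is parallel to $\nu$. This gives $\|P_V^\perp\zeta\|_2^2=\|P_A^\perp\zeta\|_2^2\cos^2\psi$, that is,
$$L(V)=L(\mathrm{col}(A))+\max\{L^*-c_0,\,0\}.$$
W.h.p., $L^*\ge1-B\ge d/(2n)>c_0$. On this event, $L(V)=L^*+\Delta$, where $\Delta=L(\mathrm{col}(A))-c_0$. Note that $L^*$ is independent of $(\Delta,\zeta)$.

It remains to show that the shift $\Delta$ is invisible. The density of $L^*$ on $(0,\infty)$ is proportional to $e^{-(n-d)z/2}(1-e^{-z})^{d/2-1}$, so it is log-concave. In terms of the trigamma function $\Psi_1$, which satisfies $-\Psi_1'(z)\ge z^{-2}$, its variance is
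$$\Psi_1\Bigl(\frac{n-d}2\Bigr)-\Psi_1\Bigl(\frac n2\Bigr)\ge\frac{2d}{n^2}.$$
A log-concave density is bounded by the reciprocal of its standard deviation, so this density is at most $n/\sqrt d$. Shifting a unimodal density by $\Delta$ moves it by at most $|\Delta|$ times its maximum in TV distance. The distance in the lemma is therefore at most
$$o(1)+\mathbb E\min\{1,\ |\Delta|\,n/\sqrt d\},$$
which is $o(1)$ by Lemma 2. ∎

We can now finish the proof of the proposition. If $V$ is uniform, then step 6 produces a Gaussian matrix, by the polar decomposition. Lemma 3 thus shows that $(X,\zeta)$ is within distance $o(1)$ of the required independent pair.

Since $Av\in V=\mathrm{col}(X)$, we may write $Av=Xu$. Then $y=X\beta^*+\zeta$ with $\beta^*=\beta_0+u$. Moreover,
$$\|u\|_2\le\frac{\|Av\|_2}{s_{\min}(X)}=O_P(R)=O_P(n).$$
Given $(X,\zeta,u)$, the law of $\beta^*$ is $N(u,n^4I_d)$. This is within TV distance $\|u\|_2/n^2=o_P(1)$ of $N(0,n^4I_d)$. ∎

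### B.2 Proof of Theorem 3

**Removing the second pool.** Let $(X_1,y_1)$ be a one-pool instance in dimension $d$, with regression vector $\beta_1$. Choose an orthogonal matrix $[Q_1\ Q_2]$ such that $Q_1$ has $d$ columns and $\widetilde XQ_1=0$. Draw a Gaussian matrix $X_2\in\mathbb R^{n\times m}$ and $\beta_2\sim N(0,n^4I_m)$, and set
$$X=X_1Q_1^\top+X_2Q_2^\top,\qquad y=y_1+X_2\beta_2,\qquad \tilde y=\widetilde XQ_2\beta_2+\tilde\epsilon .$$
This is a two-pool instance with $\beta^*=Q_1\beta_1+Q_2\beta_2$ and the same vector $\zeta=\gamma^*+\epsilon$.

It therefore suffices to consider one-pool algorithms in dimension $d$. In part (b), we let the algorithm output $\hat\zeta=y-X\hat\beta$, for which $\|\hat\zeta-\zeta\|_2=\|X(\hat\beta-\beta^*)\|_2$.

**The test.** Given a $\mathrm{CLWE}(\ell,\sigma)$ instance, run Algorithm 1 with $k=\ell$ and $R=\sqrt\ell$. The hypotheses of Proposition 7 follow from (3) and $\alpha n\ge2p$. Run the debugger on $(X,y)$. In both cases of CLWE, $w-\zeta=Av\sim N(0,\ell I_n)$, so w.h.p.
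$$\|w-\zeta\|_\infty\le2\sqrt{\ell\log n},\qquad \|w-\zeta\|_2\le2\sqrt{\ell n}=o(\tau\sqrt d).\tag{7}$$
For part (a), accept if $|w_{\hat\imath}|\le3\sqrt{\ell\log n}$. For part (b), accept if $\|\hat\zeta-w\|_2\le(1-\varepsilon/2)\tau\sqrt d$.

**The planted case.** Suppose that the conclusion of (a) or (b) fails with probability at least $\eta>0$ for infinitely many $n$. W.h.p., all clean indices satisfy $|\zeta_i|\le1$. By Proposition 7(a) and (7), the corresponding test accepts with probability at least $\eta-o(1)$ for these $n$.

**The null case.** By Proposition 7(b), at a cost of $o(1)$ we may assume that $X$, $\beta^*$ and $\zeta\sim N(0,\tau^2I_n)$ are independent. Given $(X,y)$ and the debugger's coins, $\zeta$ is then Gaussian with covariance
$$\tau^2X\bigl(X^\top X+\tau^2n^{-4}I_d\bigr)^{-1}X^\top\succeq(1-o(1))\,\tau^2P_X\qquad\text{w.h.p.}\tag{8}$$

For part (a), recall that $\log n=o(d)$. Hence w.h.p. $(P_X)_{ii}\ge\|x_i\|_2^2/\|X\|_2^2\ge d/(8n)$ for all $i$. By (7), acceptance forces $|\zeta_{\hat\imath}|\le5\sqrt{\ell\log n}$. By (8) and (3), this has conditional probability
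$$O\Biggl(\frac{\sqrt{\ell\log n}}{\tau\sqrt{d/n}}\Biggr)=O\Biggl(\sqrt{\frac{\alpha^2n\,\ell\log n}{d}}\Biggr)=o(1).$$

For part (b), acceptance and (7) force $\|\hat\zeta-\zeta\|_2\le(1-\varepsilon/4)\tau\sqrt d$. By (8) and Anderson's inequality [1], this has conditional probability at most
$$\mathbb P\bigl((1-o(1))\chi_d^2\le(1-\varepsilon/4)^2d\bigr)=o(1).$$

The test thus has advantage at least $\eta-o(1)$ infinitely often, which contradicts the hardness of $\ell$. ∎

## C Appendix for Section 4

Put $\lambda=\sqrt{\log n}$ and recall that $\sigma=n^{-K}$. The next lemma is a real Gaussian version of the lossy matrices of [13, 16].

**Lemma 4.** *Let $\ell$ be hard and $N_1,N_2\le n$. There is a random matrix $M\in\mathbb R^{N_1\times N_2}$ with the following two properties.*

1. *Every efficient test distinguishes $M$ from a Gaussian matrix with advantage $o(1)$.*
2. *W.h.p. there are an integer matrix $Z$ and a map $h:\{0,\pm1\}^{N_2}\to\mathbb R^{N_1}$, taking at most $n^{O(\ell)}$ values, such that*
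$$\|\lambda Ms-h(s)-Zs\|_\infty\le\sigma/n^2\qquad\text{for all }s\in\{0,\pm1\}^{N_2}.\tag{9}$$

*Proof.* Let $G\in\mathbb R^{\ell\times N_2}$ be Gaussian. Let the $N_1$ rows of $U$ be independent and uniform on the sphere of radius $\sqrt\ell$. Let $E$ have i.i.d. centered Gaussian entries with standard deviation $n^{-K-5}$. Set $(b_{ij})=UG+E\bmod1$, and draw $\lambda M_{ij}\sim D_{b_{ij}+\mathbb Z,\lambda}$ independently.

Each row of $(b_{ij})$, together with $G$, is a planted CLWE instance. Given $G$, the other rows can be simulated. Replacing the rows by uniform ones, one at a time, therefore changes the acceptance probability of an efficient test by $N_1n^{-\omega(1)}$ in total. When all $b_{ij}$ are uniform, (5) shows that $M$ is within TV distance $O(n^{-17})$ of a Gaussian matrix. This proves the first property.

By construction, $\lambda M=UG+E+Z$ for an integer matrix $Z$. W.h.p., the entries of $G$ and $E$ are at most $n$ and $n^{-K-4}$ in absolute value, respectively. Let $g(s)$ be the rounding of $Gs$ to the grid $n^{-K-4}\mathbb Z^\ell$, and put $h(s)=Ug(s)$. This map takes at most $(3n^{K+6})^\ell$ values. The rounding error and $Es$ each contribute at most $n^{-K-3}$ to (9). ∎

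Call $s\neq0$ *typical* for $M$ if $\|Ms\|_\infty\le2\lambda\|s\|_2$. This can be checked efficiently, and it holds w.h.p. when $M$ is Gaussian and independent of $s$. We use two consequences of (9).

- **(F1)** For typical $s$ with given $h(s)$ and $\|s\|_2$, each entry of $Zs$ has at most $5\|s\|_2\log n$ possible values.
- **(F2)** Suppose $\lambda Ms$ is observed with independent Gaussian noise of standard deviation at least $\sigma$ in each entry. Then replacing it by $h(s)+Zs$ changes the observation by $o(1)$ in TV distance.

### C.1 Proof of Theorem 8

Suppose a debugger succeeds with probability at least $\eta>0$ infinitely often. By hypothesis, we can choose $k$ such that
$$(m+\ell)\log n=o(k),\qquad k(1+\alpha^2n)\log n=o(p).$$
We build the following test for a matrix $A\in\mathbb R^{n\times k}$.

1. Draw a uniform $s\in\{\pm1\}^k$ and independent $e,\tilde\epsilon\sim N(0,\sigma^2I_n)$. Put $v=\lambda s$ and $b=Av+e\bmod1$.
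2. Run Algorithm 1 with $d=p$ and $R=\lambda\sqrt k$, and give $(X,y)$ to the debugger.
3. When the debugger verifies point $i$, answer $y_i-w_i+(Av)_i+\tilde\epsilon_i$.
4. Let $S$ be the set that it declares clean. Accept if $s$ is typical and $\operatorname{sign}(A_S^+w_S)=s$.

Suppose first that $A$ is Gaussian. Proposition 7(a) applies, and the answers in step 3 equal $x_i^\top\beta^*+\tilde\epsilon_i$. So with probability at least $\eta-o(1)$, the set $S$ equals $S_0=\{i:|\zeta_i|\le1/2\}$.

W.h.p., $|S_0|\ge2p$ and $\|\zeta_{S_0}\|_2\le2\sigma\sqrt n$. Since $S_0$ depends only on $\zeta$, formula (6) gives $s_{\min}(A_{S_0})\ge1$ w.h.p. Hence $A_{S_0}^+w_{S_0}=v+A_{S_0}^+\zeta_{S_0}$ has the signs of $s$. The test accepts with probability at least $\eta-o(1)$.

Now let $A$ be the matrix of Lemma 4. The vector $\operatorname{sign}(A_S^+w_S)$ depends on $s$ only through $\lambda As+e\bmod1$ and the queried entries of $\lambda As+\tilde\epsilon$. Apply (F2) to both, and fix all randomness except $s$. Since $Zs$ vanishes modulo 1, this vector becomes a function of $h(s)$ and of $m$ adaptively chosen entries of $Zs$.

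By (F1), it takes at most $n^{O(\ell+m)}$ values over typical $s$. The test therefore accepts with probability at most $n^{O(\ell+m)}2^{-k}+o(1)=o(1)$. This contradicts the first property in Lemma 4. ∎

### C.2 Proof of Theorem 9

**Part (a).** Given a matrix $H$, a test draws $T$ and $\xi$, runs the algorithm, and answers its queries. It accepts if the output is $T$ and $\gamma^*$ is typical. For Gaussian $H$, it accepts with the success probability of the algorithm, up to $o(1)$.

Now let $H$ be the matrix of Lemma 4. By (F2), we may replace the observation by $(h(\gamma^*)+Z\gamma^*)/\lambda+\sigma\xi$. Fix all randomness except $T$. The output is then determined by $h(\gamma^*)$, $Z\gamma^*$, and the answers to the queries.

The answers form a binary string of length $m$ with at most $t$ ones, so there are at most $(e(m+t)/t)^t$ possibilities for them. By (F1) and (4), the number of accepted sets $T$ is at most
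$$n^{O(\ell)}\bigl(5\sqrt t\log n\bigr)^r\Bigl(\frac{e(m+t)}t\Bigr)^t\le e^{o(t)}\Bigl(\frac{en}{3t}\Bigr)^t=o\Bigl(\tbinom nt\Bigr).$$
So the test accepts with probability $o(1)$. By Lemma 4, the same holds for Gaussian $H$.

**Part (b).** We turn a debugger into an algorithm for part (a). Condition (4) implies $r\le n/2$, so $HH^\top\succeq2I_r$ w.h.p. Add independent $N(0,\sigma^2(HH^\top/2-I_r))$ noise to the observation. The result can be written as $z=H(\gamma^*+\epsilon')$, where $\epsilon'\sim N(0,\sigma^2I_n/2)$ is independent of $(H,\gamma^*)$.

The null space of $H$ is a uniformly random $p$-dimensional subspace. As in step 6 of Algorithm 1, draw a Gaussian matrix $X$ with this column space. Draw $\epsilon''\sim N(0,\sigma^2I_n/2)$ and $\beta_0\sim N(0,n^4I_p)$, and set
$$y=X\beta_0+H^+z+\epsilon''.$$
Then $y=X\beta^*+\gamma^*+\epsilon$, where $\epsilon=\epsilon'+\epsilon''$ and $\beta^*=\beta_0-X^+(\gamma^*+\epsilon')$. A Gaussian matrix with $p\le n$ satisfies $1/s_{\min}(X)=O_P(\sqrt n)$, so $\|\beta^*-\beta_0\|_2=O_P(n)$. Up to TV distance $o(1)$, the vector $\beta^*$ is therefore $N(0,n^4I_p)$ and independent of $(X,\gamma^*,\epsilon',\epsilon'')$.

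Finally, $\tilde\epsilon=\epsilon'-\epsilon''$ is $N(0,\sigma^2I_n)$ and independent of $\epsilon$. The trusted label of point $i$ is
$$x_i^\top\beta^*+\tilde\epsilon_i=y_i-\gamma_i^*-2\epsilon_i'',$$
which we compute by reading one entry of $\gamma^*$. The debugger thus yields an algorithm for part (a) with the same success probability, up to $o(1)$. ∎
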